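# How slow can BLP's fixed-point iteration be? The worst case with normal random coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the slowest possible convergence of the BLP inversion when the random coefficients are jointly normal and shares are integrated exactly. Fix the outside share and a bound on the variance of the taste difference between any two goods. I show that no market, whatever its number of products, inside shares or covariance matrix, has a convergence time more than 4/3 that of a one-product market. If the one-product spectral radius is at most 0.45, that market is exactly the slowest. I also give a closed-form bound on the convergence time, with sharp constants, and turn it into an iteration count from any starting value. In the probit and pure characteristics models, the analogous one-product comparison is exact at every outside share.

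JEL Codes: C25, C63, L13

Keywords: Random coefficients logit demand, BLP, Outside share, Spectral radius, Faber–Krahn inequality

To estimate the demand model of Berry, Levinsohn, and Pakes (1995) (BLP), one recovers mean utilities from observed shares $\hat{\mathbf s}$ by iterating

$$T(\delta)=\delta+\log\hat{\mathbf s}-\log\mathcal S(\delta). \tag{1}$$

Zerecero (2025) points out that $T$ is not a contraction and proves that its iterates converge anyway. The remaining question is speed. Let $\rho$ be the spectral radius of $\nabla T$ at the fixed point, and call $1/(1-\rho)$ the *convergence time*.

Dubé, Fox, and Su (2012) find numerically that convergence is faster when the outside share $\hat s_0$ is large. Zerecero (2025, Proposition 3) bounds $\rho$ in terms of $\hat s_0$ and the largest taste variance. That bound needs normal tastes that are independent across goods, which excludes a random coefficient on any shared characteristic. It is also uninformative unless the outside share is large.

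In this paper I allow any normal distribution and ask which market is the slowest. One might expect it to have many products, arranged so that errors take a long time to reach the outside good. I show that such arrangements cost very little. The one-product market is always within a factor 4/3 of the slowest, and it is the slowest whenever its own spectral radius is at most 0.45. Thus a one-dimensional integral bounds the convergence rate of every market with the same outside share and variance bound. I do not know whether the factor 4/3 can be removed in the remaining cases.

The result is an analogue of the Faber–Krahn inequality, whose Gaussian form says that half-spaces have the lowest Dirichlet eigenvalue among sets of a given measure (Ehrhard, 1984). The proof first reduces the problem to one random coefficient, adapting the localization idea of Lovász and Simonovits (1993) and Eldan (2013). It then uses a weighted Cauchy–Schwarz inequality in the tradition of Barta (1937) and Diaconis and Stroock (1991). The new step is a choice of consumer-specific weights that can be compared with those of the one-product market.

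The closest other work concerns Sinkhorn's algorithm, which here coincides with the outside-share correction of (1) proposed by Fukasawa (2024). Knight (2008) expresses its local rate as an eigenvalue. Chizat, Delalande, and Vaškevičius (2024) and Chiarini, Conforti, Greco, and Tamanini (2024) obtain rates polynomial in the regularization parameter, which corresponds to the inverse scale of heterogeneity. These results do not involve the outside share and do not identify a slowest market. Proposition 5 below gives the sharp leading constant for the corrected iteration with normal tastes.

## 1 The model with normal random coefficients

Consumer $i$ receives utility $\delta_j+\mu_{ij}+\varepsilon_{ij}$ from good $j\in\{0,\dots,J\}$, where $\delta_0=\mu_{i0}=0$ and the $\varepsilon_{ij}$ are i.i.d. Type I extreme value. Dropping the index $i$, choice probabilities and shares are

$$\pi_j=\frac{\exp(\delta_j+\mu_j)}{\sum_{k=0}^J\exp(\delta_k+\mu_k)},\qquad \mathcal S_j(\delta)=\mathbb E[\pi_j].$$

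The expectation is the exact integral; I do not treat a finite set of simulation draws. All observed shares, including $\hat s_0$, are positive. The fixed point $\delta^*$ then exists and is unique (BLP).

**Assumption 1.** *The vector $(\mu_1,\dots,\mu_J)$ is jointly normal, possibly degenerate, and $\sigma>0$ satisfies $\operatorname{Var}(\mu_j-\mu_k)\le\sigma^2$ for all $j,k\in\{0,\dots,J\}$.*

This covers any number of correlated normal coefficients on any characteristics.

**The one-product market.** Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. For $s\in(0,1)$, let $p=e^{c+\sigma Z}/(1+e^{c+\sigma Z})$, where $c$ is chosen so that $\mathbb E[p]=1-s$. A market with one product, taste variance $\sigma^2$ and outside share $s$ has spectral radius

$$\rho_1(s,\sigma)=\frac{\mathbb E[p^2]}{\mathbb E[p]}.$$

I also use the Mills ratio at the outside share,

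$$m(s)=\frac{1-s}{\varphi(\Phi^{-1}(s))}.$$

It decreases from infinity to zero as $s$ goes from 0 to 1.

## 2 The worst-case rate of convergence

This section states the results. The proofs are in the Appendix.

**Proposition 1.** *Let Assumption 1 hold, and write $\rho_1=\rho_1(\hat s_0,\sigma)$.*

(i) *In every market, $1-\rho\ge\frac34(1-\rho_1)$.*

(ii) *If $\rho_1\le0.45$, then $\rho\le\rho_1$.*

(iii) *For every $J$ and $\hat{\mathbf s}$, a random coefficient on the constant, $\mu_1=\dots=\mu_J=\sigma Z$, gives $\rho=\rho_1$.*

The next proposition replaces the integral by a formula.

**Proposition 2.** *Under Assumption 1,*

$$\frac1{\hat s_0}\le\frac1{1-\rho}\le\frac1{\hat s_0}+\sigma\,m(\hat s_0). \tag{2}$$

*Moreover, $1/(1-\rho_1)\ge\max\{1/\hat s_0,\ \sigma m(\hat s_0)\}$.*

The term $1/\hat s_0$ is the convergence time of the plain logit. Heterogeneity adds at most $m(\hat s_0)$ per unit of standard deviation, and the last statement shows that this constant cannot be lowered.

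Proposition 2 also shows that the ratio of the worst convergence time to the one-product time tends to one in three limits: as $\sigma\to0$ or $\sigma\to\infty$ with $\hat s_0$ fixed, and as $\hat s_0\to0$ with $\sigma$ fixed. At the other extreme, the condition of Proposition 1(ii) holds whenever the right side of (2) is at most 1.8. So for every $\sigma$ the comparison is exact once the outside share is close enough to one.

For comparison, suppose tastes are independent across goods with variances at most $\overline\sigma^2$, so that $\sigma=\sqrt2\,\overline\sigma$ is admissible. The bound in Zerecero (2025) is below one only if $\exp(\overline\sigma^2)<\hat s_0/(1-\hat s_0)$. With $\hat s_0=0.9$ and $\overline\sigma=2$ it exceeds 2, whereas (2) gives $\rho\le0.64$.

Although $\rho$ is defined at the fixed point, it controls the whole path.

**Proposition 3.** *Let Assumption 1 hold and let $\hat s_{\min}=\min_{j\ge1}\hat s_j$. For any starting value $\delta^0$ and any $\epsilon>0$, the iterates of (1) satisfy $\|\delta^n-\delta^*\|_\infty\le\epsilon$ whenever*

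$$n\ge\Big(\frac1{\hat s_0}+\sigma m(\hat s_0)\Big)\Big(\|\delta^0-\delta^*\|_\infty+\log\frac1{\epsilon\sqrt{\hat s_{\min}}}\Big).$$

The passage from local to global uses only Jensen's inequality, and I claim no novelty for it. See He (2026) for global spectral bounds for Sinkhorn's algorithm.

**Random coefficient nested logit.** Let the nesting parameter be $\kappa\in[0,1)$, with the outside good in its own nest. Grigolon and Verboven (2014) damp the update in (1) by $1-\kappa$. Under Assumption 1, the convergence time of that iteration is at most the right side of (2) divided by $1-\kappa$.

**Probit and pure characteristics.** Removing the logit errors gives the multinomial probit and, with normal coefficients, the model of Berry and Pakes (2007). The counterpart of $1-\rho$ is the smallest eigenvalue of $\nabla\log\mathcal S$. Here the comparison loses nothing.

**Proposition 4.** *Suppose utilities are $\delta_j+\mu_j$, Assumption 1 holds, and $\operatorname{Var}(\mu_j-\mu_k)>0$ for $j\ne k$. Suppose all shares are positive at $\delta$ and $\mathcal S$ is continuously differentiable near $\delta$. Then every eigenvalue of $\nabla\log\mathcal S(\delta)$ is at least $1/[\sigma m(\mathcal S_0(\delta))]$. One product with variance $\sigma^2$ attains this value.*

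**The outside-share correction.** Fukasawa (2024) subtracts $\log\hat s_0-\log\mathcal S_0(\delta)$ from every component of (1). Let $\tilde\rho$ be the spectral radius of this corrected map at $\delta^*$.

**Proposition 5.** *Under Assumption 1, for all shares,*

$$\frac1{1-\tilde\rho}\le1+\frac{\sigma}{4\varphi(0)}.$$

*With one product, variance $\sigma^2$ and $\hat s_0=1/2$, the left side is at least $\sigma/(4\varphi(0))$.*

The correction therefore removes the slowdown caused by a small outside share, but not the slowdown caused by heterogeneity.

## 3 Conclusion

With normal random coefficients and exact integration, the outside share and one variance determine the worst-case convergence time of the BLP iteration up to a factor 4/3. The number of products, the inside shares and the number of random coefficients matter by no more than that factor. A random coefficient on the constant is exactly the slowest specification when its spectral radius is at most 0.45. I conjecture that it is always the slowest.

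## APPENDIX

I first write $1-\rho$ as a ratio of quadratic forms and reduce the problem to one random coefficient. The main step is Lemma 4, which compares an arbitrary market with the one-product market. Proposition 1 follows from it. The other propositions use only Lemmas 1–3.

### Preliminary lemmas

For $v\in\mathbb R^{J+1}$, define the consumer-level quantities

$$\mathcal B(v)=\sum_{j=0}^J\pi_jv_j^2,\qquad \mathcal V(v)=\mathcal B(v)-\Big(\sum_{j=0}^J\pi_jv_j\Big)^2=\sum_{0\le j<k\le J}\pi_j\pi_k(v_j-v_k)^2 .$$

Except in the proof of Proposition 5, I take $v_0=0$.

**Lemma 1** (Variational formula)**.** *At $\delta^*$, $1-\rho=\min_{v\ne0}\mathbb E[\mathcal V(v)]/\mathbb E[\mathcal B(v)]$.*

*Proof.* Differentiation gives $\nabla T_{jk}(\delta^*)=\mathbb E[\pi_j\pi_k]/\hat s_j$. This matrix is self-adjoint for the inner product with weights $\hat s_j$, and its quadratic form is $\mathbb E[(\sum_j\pi_jv_j)^2]\ge0$. Apply Rayleigh's principle. □

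**Lemma 2** (Localization)**.** *Let $\beta\sim\mathcal N(0,I_K)$. Let $G_1,G_2$ be bounded functions with bounded derivatives of all orders, such that $\mathbb E[G_1(\beta)]=0$ and $\mathbb E[G_2(\beta)]=-2d<0$. For every $\eta>0$ there are $\alpha,e\in\mathbb R^K$, with $|e|\le1$, such that*

$$|\mathbb E[G_1(\alpha+Ze)]|\le\eta,\qquad \mathbb E[G_2(\alpha+Ze)]\le-d.$$

*Proof.* Let $H_k(\alpha,\Sigma)$ be the mean of $G_k$ under $\mathcal N(\alpha,\Sigma)$, and let $A=\sup|G_2|/\eta^2$. Minimize

$$H_2+AH_1^2+\frac d{2K}\big(|\alpha|^2+2\operatorname{tr}\Sigma\big)$$

over $\alpha\in\mathbb R^K$ and $0\preceq\Sigma\preceq I$. A minimizer exists by continuity and coercivity. The value at $(0,I)$ is $-d$, so at the minimizer $H_2\le-d$ and $|H_1|\le\eta$. It remains to show that $\Sigma$ has rank at most one.

Otherwise, the range of $\Sigma$ contains a unit vector $e$ orthogonal to $\nabla_\alpha H_1$. For small $h$, the two points $(\alpha\pm he,\ \Sigma-h^2ee^\top)$ are feasible. The second-order effect of shifting the mean cancels the effect of lowering the variance, so at these points $H_k$ changes by $\pm h\,e^\top\nabla_\alpha H_k+O(h^3)$. The average of the objective over the two points thus changes by $-dh^2/(2K)+O(h^3)$, contradicting minimality. □

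Call a market a *line market* if $\mu_j=a_jx$, where $x\sim\mathcal N(0,\s\vphantom{}igma^2)$, $a_0=0$, and $|a_j-a_k|\le1$ for all $j,k$. Mean utilities are arbitrary.

**Remark 1** (Reduction to line markets)**.** *Suppose every line market with outside share $s$ satisfies $\mathbb E[\mathcal V]\ge\ell(s)\mathbb E[\mathcal B]$ for all $v$, where $\ell$ is continuous at $\hat s_0$. Then $1-\rho\ge\ell(\hat s_0)$ under Assumption 1.*

To see this, absorb the mean of $\mu$ into $\delta$ and write $\mu_j=L_j^\top\beta$, with $|L_j-L_k|\le\sigma$. If the conclusion failed, some $v$ and some $\lambda<\ell(\hat s_0)$ would give $\mathbb E[\mathcal V-\lambda\mathcal B]<0$. Apply Lemma 2 with $G_1=\pi_0-\hat s_0$ and $G_2=\mathcal V-\lambda\mathcal B$. It yields line markets, with $a_j=L_j^\top e/\sigma$, whose outside shares are arbitrarily close to $\hat s_0$ and in which $\mathbb E[\mathcal V]<\lambda\mathbb E[\mathcal B]$. This is a contradiction.

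Now fix a line market with outside share $s$. Primes denote derivatives in $x$. Let $f$ be the density of $x$, let $Q(x)=\int_x^\infty f$, and let $r(x)=x/\sigma^2$, so that $f'=-rf$. I use the standard facts that $f/Q$ is increasing and exceeds $r$. The logit formula gives

$$\pi_j'=\pi_j\Big(a_j-\sum_k\pi_ka_k\Big),\qquad |\pi_0'|\le\pi_0(1-\pi_0), \tag{3}$$

and $\pi_0$ is log-concave in $x$. Define $W(x)=\int_x^\infty(s-\pi_0)f$.

**Lemma 3** (Splitting the line)**.** *There is $b\in[-\infty,\infty]$ such that $W(b)=0$, $W\le0$ to the left of $b$, and $W\ge0$ to the right. Moving away from $b$ in either direction, $\pi_0$ is at least $s$ on an initial interval, possibly empty, and is nonincreasing afterwards.*

*Proof.* By log-concavity, $\{\pi_0\ge s\}$ is an interval with endpoints $x_-\le x_+$, and $\pi_0$ is monotone on each side of it. Since $W'=(\pi_0-s)f$ and $W(\pm\infty)=0$, we have $W(x_-)\le0\le W(x_+)$. Take $b$ to be a zero of $W$ in $[x_-,x_+]$. □

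The conditional mean of $\pi_0$ is $s$ on each nonempty side of $b$. It suffices to prove an inequality between $\mathbb E[\mathcal V]$ and $\mathbb E[\mathcal B]$ on each side separately. By the reflection $(x,a)\mapsto(-x,-a)$, I need only consider $(b,\infty)$ with $b<\infty$.

### Proof of Proposition 1

Let $g=1-\rho_1(s,\sigma)$. Write $p(x)=e^{c+x}/(1+e^{c+x})$ and $q=1-p$ for the one-product market with outside share $s$. Then $g=\mathbb E[pq]/\mathbb E[p]$, and $g<s$ by Jensen's inequality. Define

$$z(x)=\frac1{\Pi(x)f(x)}\int_x^\infty(g-\pi_0)\,\Pi f,\qquad \Pi(x)=\exp\int_0^x\pi_0 .$$

This function solves

$$z'=(1-z)\pi_0+rz-g,\qquad\text{equivalently}\qquad (zf)'=\big[(1-z)\pi_0-g\big]f. \tag{4}$$

**Lemma 4** (Comparison with one product)**.** *We have $\sup_{x>b}z(x)<1$ and $\limsup_{x\downarrow b}z(x)\le0$.*

*Proof. Step 1: the one-product function.* Let $z_1$ be the function $z$ of the one-product market, where $\pi_0=q$ and $\Pi$ is proportional to $p$. By the definition of $g$ and the identity $(pf)'=(q-r)pf$,

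$$z_1pf=\int_x^\infty(g-q)pf=\int_{-\infty}^x(q-g)pf,\qquad (1-z_1)pf=\int_x^\infty(r-g)pf .$$

Both $g-q$ and $r-g$ are increasing and integrate to zero against $pf$. Hence $0<z_1<1$. The second expression for $z_1$ gives $z_1\le(1-Q)/f$. Integrating (4) gives

$$z_1(x)f(x)=gQ(x)-\int_x^\infty(1-z_1)qf\le gQ(x). \tag{5}$$

Thus $z_1\to0$ at $\pm\infty$, and $\sup z_1<1$.

*Step 2: matching consumers.* Let $\nu=f/Q(b)$ on $(b,\infty)$. Define $\tau(x)$ and $\omega(x)$ by

$$Q(\tau)=\int_x^\infty\nu,\qquad \int_\omega^\infty qf=\int_x^\infty\pi_0\nu .$$

The first map matches the mass of all consumers, and the second the mass of non-buyers. Since $\int_b^\infty\pi_0\nu=s$, the map $\omega$ is well defined and tends to $-\infty$ as $x\downarrow b$.

Because $\tau\le x$ and $f/Q$ is increasing, $\tau'=\nu/f(\tau)\ge1$. So the log-odds of $q(\tau(x))$ fall at rate at least one, while by (3) those of $\pi_0(x)$ fall at rate at most one. The difference $\pi_0-q\circ\tau$ can therefore change sign only from negative to positive. It has mean zero under $\nu$, so

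$$\int_x^\infty\pi_0\nu\ge\int_x^\infty(q\circ\tau)\,\nu=\int_\tau^\infty qf .$$

Hence $\omega\le\tau$.

*Step 3: a barrier.* Let

$$R(x)=gQ(\tau)-\int_\omega^\infty(1-z_1)qf=z_1(\omega)f(\omega)-g\int_\omega^\tau f,$$

where the equality is (5). Since $r$ is increasing, its $f$-weighted mean on $(\omega,\tau)$ is at most its mean on $(\omega,\infty)$, which is $f(\omega)/Q(\omega)$. Using (5) again,

$$z_1(\omega)\,[f(\omega)-f(\tau)]=z_1(\omega)\int_\omega^\tau rf\le g\int_\omega^\tau f .$$

Thus $R\le z_1(\omega)f(\tau)\le z_1(\omega)\nu$. Differentiating the definition of $R$,

$$R'=\big[(1-z_1(\omega))\pi_0-g\big]\nu\le(\pi_0-g)\nu-\pi_0R,$$

that is, $(R\Pi)'\le(\pi_0-g)\Pi\nu$. Also $R\Pi\to0$ at $+\infty$, because $|R|\le\int_x^\infty\nu$ and $\Pi(x)\le e^x$ for $x\ge0$. Integrating from $x$ to $\infty$ gives $z\nu\le R$. Therefore $z(x)\le z_1(\omega(x))$, and both claims follow from Step 1. □

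By Lemma 3 and $g<s$, the set where $\pi_0\ge g$ is an initial interval of $(b,\infty)$. The function $z\Pi f$ is nondecreasing on that interval, decreasing afterwards, and tends to zero. With Lemma 4, this gives a point $b_1\in[b,\infty]$ such that

- $\pi_0\ge g$ on $(b,b_1)$;
- $z>0$ on $(b_1,\infty)$, and $z(x)\to0$ as $x\downarrow b_1$ if this interval is nonempty.

**Lemma 5** (Growth of $z$)**.** *On $(b_1,\infty)$ we have $z'<(1-z)\pi_0$. If $g\ge1/(2\sqrt2-1)$, we also have $z'\le g(1-z)$.*

*Proof.* By (4) and $z<1$, we have $zf\le gQ$. Hence $rz<g$, and (4) gives the first claim. For the second, let

$$\Xi=g(1-z)-z'=(2g-\pi_0)(1-z)-(r-g)z .$$

For large $x$ we have $\pi_0<g$, so $\Xi>0$ by the first claim. If $\Xi$ has a zero in $(b_1,\infty)$, then $\Xi'\ge0$ at the largest one. At that point $z'=g(1-z)>0$, and $r>g$ because $2g>1$. Using (3),

$$\begin{aligned}\Xi'&=-\pi_0'(1-z)-z'\,(2g-\pi_0+r-g)-z/\sigma^2\\&<(1-z)\big[\pi_0(1-\pi_0)-g(2g-\pi_0)\big]\\&\le(1-z)\big[(1+g)^2/4-2g^2\big]\le0,\end{aligned}$$

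a contradiction. □

**Lemma 6** (Line markets)**.** *Every line market satisfies $\mathbb E[\mathcal V]\ge\frac34g\,\mathbb E[\mathcal B]$. If $g\ge1/(2\sqrt2-1)$, then $\mathbb E[\mathcal V]\ge g\,\mathbb E[\mathcal B]$.*

*Proof.* For any positive weights $y_1,\dots,y_J$, the Cauchy–Schwarz inequality gives

$$\mathcal V(v)\ge\sum_{j\ge1}\pi_jv_j^2\,\frac{y_j-\bar y}{y_j},\qquad \bar y=\sum_{k\ge1}\pi_ky_k. \tag{6}$$

On $(b,b_1)$ take $y_j=1$. This gives $\mathcal V\ge\pi_0\mathcal B\ge g\mathcal B$.

On $(b_1,\infty)$, fix $\gamma\in(0,1]$, let $\bar a=\max_{k\ge0}a_k\in[0,1]$, and take

$$y_j(x)=1-\gamma z(x)(\bar a-a_j)\in[1-\gamma z(x),\,1].$$

By Lemma 4 these weights are bounded away from zero. By (3),

$$\pi_j(y_j-\bar y)=(1-\gamma z\bar a)\pi_0\pi_j+\gamma z\pi_j'\ge(1-\gamma z)\pi_0\pi_j+\gamma z\pi_j'.$$

Substitute this in (6), multiply by $f$, and integrate the term in $\pi_j'$ by parts. The boundary terms vanish, and $(z/y_j)'=z'/y_j^2$. We obtain

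$$\int_{b_1}^\infty\mathcal Vf\ge\sum_{j\ge1}v_j^2\int_{b_1}^\infty K_j\pi_jf,$$

where, by (4),

$$K_j=\frac{(1-\gamma z)\pi_0+\gamma rz}{y_j}-\frac{\gamma z'}{y_j^2}=\frac{\gamma g+(1-\gamma)\pi_0}{y_j}-\frac{\gamma z'(1-y_j)}{y_j^2}.$$

Take $\gamma=3/4$ and write $h=3z/4$. The first claim of Lemma 5 gives

$$\gamma z'\,\frac{1-y_j}{y_j}\le\pi_0\,\frac{(3/4-h)h}{1-h}\le\frac{\pi_0}4,$$

where the last inequality is equivalent to $(h-1/2)^2\ge0$. Hence $K_j\ge3g/(4y_j)\ge3g/4$.

If $g\ge1/(2\sqrt2-1)$, take $\gamma=1$. The second claim of Lemma 5 gives $z'\le gy_j$, so

$$K_j=g+\frac{(1-y_j)(gy_j-z')}{y_j^2}\ge g. \qquad\square$$

*Proof of Proposition 1.* The function $\rho_1(\cdot,\sigma)$ is continuous, and $0.55>1/(2\sqrt2-1)$. Parts (i) and (ii) thus follow from Lemma 6 and Remark 1.

For (iii), the fixed point has $\pi_j=p\,\hat s_j/(1-\hat s_0)$ for $j\ge1$. Then $\nabla T_{jk}=\hat s_k\mathbb E[p^2]/(1-\hat s_0)^2$. This matrix has rank one and trace $\rho_1$. □

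### Proofs of Propositions 2–5

*Proof of Proposition 2.* In a line market, let $M=\sigma m(s)$ and $w=W/(sf)$. On $(b,\infty)$,

$$0\le w\le\min\Big\{\frac Qf,\ \frac{1-s}s\cdot\frac{1-Q}f\Big\}\le M .$$

The middle inequality uses $W=\int_x^\infty(s-\pi_0)f=\int_{-\infty}^x(\pi_0-s)f$. For the last, the first ratio is decreasing, the second is increasing, and both equal $M$ where $Q=1-s$.

Let $y_j=1/s+M(a_j-\min_{k\ge0}a_k)$ and $G=\sum_{j\ge1}\pi_jv_j^2/y_j$. Since $(wf)'=(\pi_0/s-1)f$ and $wf$ vanishes at $b$ and $\infty$,

$$\int_b^\infty Gf=\int_b^\infty\Big(\frac{\pi_0G}s+wG'\Big)f .$$

By (3), the expression in parentheses equals

$$\sum_{j\ge1}\pi_j\pi_0\,\frac{1/s+wa_j}{y_j}\,v_j^2+\sum_{\substack{j,k\ge1\\a_j>a_k}}\pi_j\pi_k\,w(a_j-a_k)\Big(\frac{v_j^2}{y_j}-\frac{v_k^2}{y_k}\Big).$$

Here $1/s+wa_j\le y_j$ and $0\le w(a_j-a_k)\le y_j-y_k$. By Cauchy–Schwarz, $v_j^2/y_j-v_k^2/y_k\le(v_j-v_k)^2/(y_j-y_k)$. So the expression is at most $\mathcal V(v)$. Since $y_j\le1/s+M$, we get $\mathbb E[\mathcal B]\le(1/s+M)\mathbb E[\mathcal V]$. Remark 1 gives the upper bound in (2).

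For the lower bound, take $v_1=\dots=v_J=1$ in Lemma 1. This gives $1-\rho\le\mathbb E[\pi_0(1-\pi_0)]/(1-\hat s_0)\le\hat s_0$.

Finally, in the one-product market, integration by parts gives

$$\sigma\,\mathbb E[p(1-p)]=\mathbb E[Zp]\le\mathbb E\big[Z\,\mathbf 1\{Z>\Phi^{-1}(s)\}\big]=\varphi(\Phi^{-1}(s)).$$

The inequality holds because $0\le p\le1$ and $\mathbb E[p]=1-s$. Hence $1/(1-\rho_1)\ge\sigma m(s)$. □

**Remark 2** (Nested logit)**.** In the definition of $\mathcal V$ as a sum over pairs, replace $\pi_j\pi_k$ by $c_{jk}=-\partial\pi_j/\partial\delta_k$. These weights are symmetric and nonnegative, $c_{j0}=\pi_j\pi_0$, and $\pi_j'=\sum_{k\ne j}c_{jk}(a_j-a_k)$. The probability $\pi_0$ remains log-concave. The proof of the upper bound therefore applies unchanged. The new $\mathcal V$ is the between-nest variance of $v$ plus $1/(1-\kappa)$ times the within-nest variance, so $(1-\kappa)\mathcal V\le\mathcal B$. The damped Jacobian thus has nonnegative eigenvalues, and its spectral radius is $1-(1-\kappa)\min_v\mathbb E[\mathcal V]/\mathbb E[\mathcal B]$.

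*Proof of Proposition 3.* Evaluate $\pi$ at $\delta^*$, let $d=\delta-\delta^*$ with $d_0=0$, and let $A=\sum_{k\ge0}\pi_ke^{d_k}$. Write $\mathbb E_j[\,\cdot\,]=\mathbb E[\pi_j\,\cdot\,]/\hat s_j$. Then $T_j(\delta)-\delta_j^*=-\log\mathbb E_j[1/A]$. Jensen's inequality gives $1/\mathbb E_j[1/A]\le\mathbb E_j[A]$ and $1/A\le\sum_k\pi_ke^{-d_k}$. Hence, componentwise,

$$e^{|T(\delta)-\delta^*|}-1\le\nabla T(\delta^*)\big(e^{|\delta-\delta^*|}-1\big).$$

The matrix $\nabla T(\delta^*)$ is nonnegative and has norm $\rho$ for the inner product of Lemma 1. Iterating,

$$\|\delta^n-\delta^*\|_\infty\le\rho^n\exp\big(\|\delta^0-\delta^*\|_\infty\big)/\sqrt{\hat s_{\min}} .$$

Now use $\rho^n\le e^{-n(1-\rho)}$ and (2). □

*Proof of Proposition 4.* Add logit errors of scale $\eta$ to the utilities. The resulting shares are $\mathcal S^\eta(\delta)=\mathbb E[\mathcal S(\delta+\eta(\varepsilon-\varepsilon_0\mathbf 1))]$. The map $\mathcal S$ is Lipschitz, because each $\mu_j-\mu_k$ has a bounded density. By dominated convergence, $\mathcal S^\eta(\delta)\to\mathcal S(\delta)$ and $\nabla\mathcal S^\eta(\delta)\to\nabla\mathcal S(\delta)$ as $\eta\to0$. These matrices are symmetric. Proposition 2, applied to utilities divided by $\eta$, gives

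$$\sum_{j\ge1}\mathcal S_j^\eta v_j^2\le\Big(\frac\eta{\mathcal S_0^\eta}+\sigma m(\mathcal S_0^\eta)\Big)\,v^\top\nabla\mathcal S^\eta\,v .$$

Letting $\eta\to0$ proves the bound. With one product, $\mathcal S_1=\Phi(\delta/\sigma)$ gives equality. □

*Proof of Proposition 5.* Let $P_{jk}=\mathbb E[\pi_j\pi_k]/\hat s_j$ for $0\le j,k\le J$. The corrected Jacobian sends $v$ to $Pv-(Pv)_0\mathbf 1$, so $\tilde\rho$ is the second eigenvalue of the stochastic matrix $P$. Now allow $v_0\ne0$, and let $\bar v=\sum_j\pi_jv_j$ and $C=\sigma/(4\varphi(0))$. Since $\mathcal B=\mathcal V+\bar v^2$, it suffices to show that $\mathbb E[\bar v^2]\le C\,\mathbb E[\mathcal V]$ when $\mathbb E[\bar v]=0$. By Lemma 2 with $G_1=\bar v$ and $G_2=C\mathcal V-\bar v^2$, it is enough to prove $\operatorname{Var}(\bar v)\le C\,\mathbb E[\mathcal V]$ in line markets.

There, (3) gives $|\bar v'|^2\le\mathcal V(v)\mathcal V(a)$ and $\int\mathcal V(a)\,dx=\int(\sum_k\pi_ka_k)'\,dx\le1$. Comparing the Gaussian measure of a square with that of its inscribed disc gives $(2\Phi(t)-1)^2\ge1-e^{-t^2/2}$, which is $Q(1-Q)\le Cf$. By Minkowski's inequality and then Cauchy–Schwarz,

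$$\operatorname{Var}(\bar v)\le\Big(\int|\bar v'|\sqrt{Q(1-Q)}\,dx\Big)^2\le C\int\mathcal V(v)f .$$

With one product and $\hat s_0=1/2$, we have $1-\tilde\rho=4\,\mathbb E[p(1-p)]\le4\varphi(0)/\sigma$, by the last display in the proof of Proposition 2. □
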